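\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\res}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf\Large Lifted Multicut Polytopes Beyond Paths:\\
TDI Descriptions with Small Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the polytope of the multicuts lifted from a connected graph to the complete graph on its nodes.
For paths, Lange and Andres describe it by a totally dual integral (TDI) system with coefficients $0,\pm1$.
We extend their theorem to every tree for which these coefficients suffice.
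These trees are the paths, the paths with one pendant edge, and the trees with three legs of which two have length two.
For all of them, we list the facets and show that they form a TDI system.
We also determine which classes of connected graphs admit TDI descriptions with entries from one finite set of rational numbers.
Apart from graphs of bounded size, the members of such a class consist of two graphs of bounded size linked by a path, with at most one pendant edge or triangle attached to the path.
In every other class, the facet coefficients are unbounded.
\end{abstract}

\section{Introduction}

We study the decompositions of a graph into connected clusters, encoded by recording for every pair of nodes whether it is separated.
Minimizing a sum of pairwise costs over all decompositions is a linear program over the convex hull of these encodings (Def.~\ref{def:main}).
We ask for which graphs this program can be written with small coefficients.

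For paths, Lange and Andres \cite[Thm.~1 and Cor.~1]{LA17} give a complete description that has coefficients $0,\pm1$ and is totally dual integral (TDI).
For stars, they observe that one obtains the Boolean quadric polytope, over which optimization is NP-hard.
Thus, their theorem cannot be expected to extend to all trees. We determine how far it does extend.

\begin{defn}\label{def:main}
A \emph{decomposition} of a connected graph $G=(V,E)$ is a partition of $V$ into \emph{clusters} that induce connected subgraphs.
It is encoded by the vector $x\in\{0,1\}^{\binom V2}$ with $x_{uv}=1$ iff $u$ and $v$ lie in different clusters.
The convex hull $\Xi_G$ of these vectors is the \emph{lifted multicut polytope} of $G$.
\end{defn}

\subsection{Contribution}

In Section~\ref{sec:rep}, we represent valid inequalities by nonnegative cluster weights and study the three-way tables that arise in this way.

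In Section~\ref{sec:poly}, we prove two extensions of the theorem for paths.
Let $S(a,b,c)$ denote the \emph{spider} that consists of three paths (\emph{legs}) of lengths $a,b,c\ge1$ with a common end.
Theorem~\ref{thm:trees} states that the polytope of a tree has a description with coefficients $0,\pm1$ iff the tree is a path, a spider $S(a,b,1)$ or a spider $S(a,2,2)$.
For these trees, the inequalities of \cite{LA17} and one further explicit class of facets form a complete TDI description.

Theorem~\ref{thm:graphs} concerns all connected graphs.
It characterizes the classes that have descriptions with coefficients from a finite set.
It also shows that every such class has TDI descriptions with entries from a finite set of rationals.
Unlike those of Theorem~\ref{thm:trees}, these systems are not listed explicitly, and their entries need not be integers.

\subsection{Notation}

Graphs are finite and simple, and $G=(V,E)$ is connected and has at least two nodes.
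We identify a decomposition with its vector $x$ and put $y_{uv}=1-x_{uv}$ and $y_{uu}=1$.
An edge $e$ is \emph{cut} if $x_e=1$.
The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.
We identify $\Z_m$ with $\{0,\dots,m-1\}$ and write $\res r$ for the residue of $r$ in this set.
The polytope $\Xi_G$ is full-dimensional \cite[Thm.~1]{ADIL}.

\section{Related Work}

\subsection{Lifted Multicuts and Multilinear Polytopes}

Lifted multicut polytopes were introduced by Hor\v{n}\'akov\'a et al.~\cite{HLA}.
The description for paths also appears in \cite{LA20,ADIL} and has been transferred to multi-separators of paths in \cite{ADINZ}.
For other trees, for cycles and for general graphs, these papers and \cite{NIZA} give classes of facets but no complete descriptions.
For a tree, $\Xi_G$ is affinely isomorphic to a multilinear polytope.
The extended formulation of Del Pia and Khajavirad \cite{DK} for $\beta$-acyclic hypergraphs covers paths. It covers no other tree, because three edges at a common node create a $\beta$-cycle.

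\subsection{Three-Way Tables}

The inequalities satisfied by the two-way margins of a nonnegative three-way table have been studied for transportation problems \cite{SD,Vlach} and in statistics \cite{EFRS}.
Sullivant \cite[Prop.~5.8]{Sul} shows that the polytope of these margins is compressed (2-level) exactly for the formats $p\times q\times2$ and $p\times3\times3$, whose facets are known.
Lemma~\ref{lem:small} is therefore known in substance. We include a proof that yields the uniform form we need.
Our circular functions resemble the Bell inequalities of Collins et al.~\cite{CGLMP}.
The universality theorem of De Loera and Onn \cite{DO} suggests large coefficients for the format $p\times q\times3$, and Lemma~\ref{lem:doubling} gives a direct construction.

\subsection{Integrality and Block Structure}

Every rational system becomes TDI after suitable scaling \cite{GP}. The point of Theorem~\ref{thm:graphs} is that one finite set of entries serves a whole class.
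Lemma~\ref{lem:weights} is a version of the duality for partitioning a tree into subtrees \cite{BEW}, which for paths underlies the proof in \cite{LA17}.
Lemma~\ref{lem:blocks} follows the idea of Hemmecke and Schultz \cite{HS} that two-stage programs have finitely many building blocks, and it uses the basis decomposition argument of Walkup and Wets \cite{WW}.
In addition, our summands have to preserve an order among the blocks.

\section{Representations of Valid Inequalities}\label{sec:rep}

The longer proofs for this section are in Appendix~\ref{app:rep}.

\subsection{Valid Functions}

An affine function $f$ of $x$ is \emph{valid} if $f\ge0$ on $\Xi_G$.
A rational system $Ax\le b$ is \emph{TDI} if, for every integral $c$ for which $\max\{c^\top x\mid Ax\le b\}$ is finite, the dual program has an integral optimal solution.

\begin{lem}\label{lem:tdi}
Let $\mathcal H$ be a finite set of rational valid functions.
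Suppose that every valid function with integer coefficients and constant term is a sum of members of $\mathcal H$, with repetitions allowed.
Then the system $h\ge0$, $h\in\mathcal H$, is TDI and describes $\Xi_G$.
\end{lem}

\begin{proof}
For integral $c$, let $M=\max_{x\in\Xi_G}c^\top x$ and write $M-c^\top x=\sum_h n_hh(x)$ with integers $n_h\ge0$.
Then $n$ is a dual solution of value $M$. It is optimal because $\Xi_G$ satisfies the system.
Moreover, the system implies $c^\top x\le M$ for every such $c$, so it describes $\Xi_G$.
\end{proof}

In any linear space of functions on a finite set, the nonnegative functions form a pointed polyhedral cone.
We call a function \emph{extreme} if it spans an extreme ray of this cone.
A nonnegative $h\ne0$ is extreme iff every function in the space that vanishes on the zeros of $h$ is a multiple of $h$.
The extreme valid functions are those that define facets of $\Xi_G$.

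\begin{lem}\label{lem:lift}
If $h$ is extreme among the affine functions on the vertices of a face of $\Xi_G$, then some extreme valid function restricts to $h$.
\end{lem}

\begin{proof}
Extend $h$ affinely and add a large multiple of a valid function that vanishes exactly on the face.
The result is valid, so it is a sum of extreme valid functions.
Each of these restricts to a nonnegative multiple of $h$, and one of the multiples is positive.
\end{proof}

\subsection{Cluster Weights}

Let $f=c_0+\sum_{uv}c_{uv}y_{uv}$ and let $z\in\R^V$ satisfy $\sum_vz_v=c_0$.
For a node set $S$ and a family $\pi$ of node sets, put
\begin{equation}\label{eq:g}
g(S)=\sum_{v\in S}z_v+\sum_{uv\in\binom S2}c_{uv},\qquad g(\pi)=\sum_{S\in\pi}g(S).
\end{equation}
Then $f$ and $g$ agree on every decomposition of $G$.
Let $F$ be a set of bridges of $G$.
An \emph{$F$-piece} is a decomposition of a component of $G-F'$, for some $F'\subseteq F$, that cuts no edge of $F$ inside this component.
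For a tree and $F=E$, the $F$-pieces are the subtrees, each taken as one cluster.

\begin{lem}\label{lem:weights}
The function $f$ is valid iff $z$ can be chosen such that $g\ge0$ on all $F$-pieces.
If $f$ is valid and $c_0$ and all $c_{uv}$ are integers, then there is an integral such $z$.
\end{lem}

\subsection{Pairwise Functions}

Let $I,J,L$ be finite sets with at least two elements each.
A function $h(i,j,l)$ on $I\times J\times L$ is \emph{pairwise} if it is a sum of functions of two of its arguments.
A \emph{cell function} is the indicator that two of the arguments take prescribed values.
For $m\ge2$ and surjections $\alpha,\beta,\gamma$ from $I,J,L$ onto $\Z_m$, we call
\begin{equation}\label{eq:circ}
h(i,j,l)=[\beta_j<\alpha_i]+[\gamma_l<\beta_j]-[\gamma_l<\alpha_i]
=\bigl[\res{\gamma_l-\alpha_i}<\res{\beta_j-\alpha_i}\bigr]
\end{equation}
a \emph{circular function}.
Both expressions equal $(\res{\beta_j-\alpha_i}+\res{\gamma_l-\beta_j}-\res{\gamma_l-\alpha_i})/m$.
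The first shows that $h$ is pairwise, and the second that its values are $0$ and $1$.

\begin{lem}\label{lem:circ}
Every circular function is extreme among the pairwise functions.
\end{lem}

\begin{lem}\label{lem:small}
If $|L|=2$ or $|J|=|L|=3$, then every nonnegative integer-valued pairwise function is a sum of cell functions and circular functions.
\end{lem}

Larger formats behave differently. Put
\[
\Delta_sh=h(s,s,0)-h(s-1,s,0)-h(s,s-1,0)+h(s-1,s-1,0).
\]

\begin{lem}\label{lem:doubling}
For $t\ge1$, there is an extreme pairwise function $h$ on $\{0,\dots,3t\}^2\times\{0,1,2\}$ whose values include $0$, $1$ and $2^t$ and which satisfies $\Delta_1h=-1$ and $\Delta_2h=-2^t$.
\end{lem}

\section{Polyhedral Geometry}\label{sec:poly}

We first present the facets with coefficients $0,\pm1$ that we need, then facets with larger coefficients, and finally the two theorems.
The lemmas are proved in Appendix~\ref{app:poly}.

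\subsection{Interval Facets}

Let $T$ be a tree with at least two edges and let $P$ be a path between two leaves.
Let $S$ be a subpath of $P$ from $u$ to $v$, where $u=v$ is allowed. Let $u'$ and $v'$ be the nodes of $P$ just before and after $S$. Put
\[
\mu_{P,S}=y_{uv}-y_{u'v}-y_{uv'}+y_{u'v'},
\]
omitting the terms that involve a node that does not exist.
On decompositions, $\mu_{P,S}$ is the indicator that $S$ is the intersection of $P$ with a cluster.
The \emph{interval inequalities} are
\begin{equation}\label{eq:interval}
\mu_{P,S}\ge0\qquad\text{for all $P$ and $S$ such that $S$ is not a single leaf.}
\end{equation}
These are the box, cut, path and square inequalities that are shown to define facets in \cite[Sect.~4]{LA17}; see also \cite[Sect.~6.3]{ADIL}.
If $T$ is a path, then \eqref{eq:interval} is the system of Lange and Andres.

\subsection{Circular Facets}

Let $T=S(a,b,c)$ have center $o$ and legs $o\,u_1\dots u_a$, $o\,v_1\dots v_b$ and $o\,w_1\dots w_c$. Put $u_0=v_0=w_0=o$.
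A decomposition has \emph{state} $(i,j,l)$ if the cluster of $o$ extends exactly to $u_i$, $v_j$ and $w_l$.
Let $\mu^{12}_{ij}=\mu_{P,S}$, where $P$ runs from $u_a$ to $v_b$ and $S$ from $u_i$ to $v_j$. Define $\mu^{23}_{jl}$ and $\mu^{13}_{il}$ analogously.
These are the cell functions of the state.
For $m\ge2$ and surjections $\alpha,\beta,\gamma$ from $\{0,\dots,a\}$, $\{0,\dots,b\}$, $\{0,\dots,c\}$ onto $\Z_m$, the nonnegativity of \eqref{eq:circ} gives the \emph{circular inequality}
\begin{equation}\label{eq:circular}
\sum_{i,l:\ \gamma_l<\alpha_i}\mu^{13}_{il}\ \le\
\sum_{i,j:\ \beta_j<\alpha_i}\mu^{12}_{ij}+\sum_{j,l:\ \gamma_l<\beta_j}\mu^{23}_{jl}.
\end{equation}
For $S(1,1,1)$, these are the triangle inequalities of Padberg \cite{Pad}.

\begin{lem}\label{lem:circfacet}
For every spider $T=S(a,b,c)$, every circular inequality defines a facet of $\Xi_T$ and has coefficients $0,\pm1$ in the variables $x$.
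\end{lem}

\subsection{Facets with Large Coefficients}

We say that $G$ \emph{has a facet of ratio $r$} if some extreme valid function has two nonzero coefficients with $|c_{uv}|=r\,|c_{u'v'}|$ and takes at least three values on decompositions.

\begin{lem}\label{lem:four}
Every tree with at least four leaves has a facet of ratio $2$.
\end{lem}

Let $M$ be a connected graph with two distinguished nodes $o,o'$, which may coincide.
We call $M$ \emph{thin} if it consists of an induced path from $o$ to $o'$ and at most one further node, which is adjacent to exactly one node or to exactly two consecutive nodes of the path.

\begin{defn}
A \emph{$k$-obstacle} in $G$ is one of the following:
\begin{enumerate}[(O1)]
\item a connected node set $O$ and $2k+2$ pairwise non-adjacent nodes outside $O$, each with a neighbor in $O$;
\item a connected node set $O$, a node $o'\notin O$, and $2k+2$ further nodes, each adjacent to $o'$ and to a node of $O$;
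\item an induced cycle with at least $2k+5$ nodes;
\item an induced subgraph that consists of a connected graph $M$ that is not thin with respect to nodes $o,o'$, and two pendant paths $o\,u_1\dots u_k$ and $o'v_1\dots v_k$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:obstacle}
If $t\ge1$ and $G$ contains a $3t$-obstacle, then $G$ has a facet of ratio $2^t$.
\end{lem}

\subsection{Complete TDI Description for Paths and Two Families of Spiders}

A polytope is \emph{2-level} if every facet-defining function takes only two values on its vertices.

\begin{thm}\label{thm:trees}
For a tree $T$ with at least two edges, the following are equivalent.
\begin{enumerate}[(a)]
\item $T$ is a path, a spider $S(a,b,1)$ or a spider $S(a,2,2)$.
\item The inequalities \eqref{eq:interval}, together with \eqref{eq:circular} if $T$ has three leaves, form a TDI system that describes $\Xi_T$.
\item $\Xi_T$ is described by a system whose matrix has entries $0,\pm1$.
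\item $\Xi_T$ is 2-level.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Let $f$ be valid with integer coefficients and constant term.
By Lemma~\ref{lem:weights} with $F=E$,
\begin{equation}\label{eq:subtrees}
f=\sum_{\text{subtrees }S}g(S)\,[S\text{ is a cluster}]
\end{equation}
with integers $g(S)\ge0$.
If $T$ is a path or $S$ avoids the center, then the bracket equals $\mu_{P,S}$ for any leaf-to-leaf path $P\supseteq S$.
If $S$ is a single leaf $v$, then $\mu_{P,S}$ is the sum of the $\mu_{P,S'}$ over the subpaths $S'$ of $P-v$ that contain the neighbor of $v$. These all occur in \eqref{eq:interval}.

The subtrees that contain the center correspond to the states.
Every pair of nodes lies in the union of two legs, so $g$ is a pairwise function of the state by \eqref{eq:g}.
By Lemma~\ref{lem:small}, these subtrees contribute a sum of cell functions and circular functions.
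Now Lemma~\ref{lem:tdi} applies.

(b)$\Rightarrow$(c),(d). The inequalities in (b) have coefficients $0,\pm1$, and their slacks on decompositions are $0$ and $1$.

(c) or (d)$\Rightarrow$(a). Suppose that (a) fails.
Then $T$ has at least four leaves, or $T=S(a,b,c)$ with $a,b\ge3$ and $c\ge2$.
In the second case, $T$ contains a $3$-obstacle (O4) with $o=o'$ and $M=o\,w_1w_2$.
By Lemma~\ref{lem:four} or Lemma~\ref{lem:obstacle}, $T$ has a facet of ratio $2$, so (d) fails.
Every description of a full-dimensional polytope contains a multiple of each facet inequality, so (c) fails as well.
\end{proof}

All inequalities in (b) define facets. Hence, once repetitions are removed, the system is also the minimal description of $\Xi_T$.

\subsection{TDI Descriptions with Finitely Many Entries}

\begin{defn}
A connected graph is \emph{$k$-narrow} if it has at most $k$ nodes or is obtained as follows.
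Take two disjoint connected graphs with at most $k$ nodes each, and link a node of one to a node of the other by a new path.
Then, optionally, add one node that is adjacent to one inner node or to two consecutive inner nodes of this path.
\end{defn}

Paths and the spiders $S(a,b,1)$ are $1$-narrow.

\begin{lem}\label{lem:structure}
For $k\ge1$, a connected graph without a $k$-obstacle is $(2k+2)^8(2k+5)$-narrow.
\end{lem}

\begin{lem}\label{lem:narrow}
For every $k$, there is a finite set $Q\subset\Q$ with the following property.
If $G$ is $k$-narrow, then every valid function of $x$ with integer coefficients and constant term is a sum of valid functions of $x$ whose coefficients and constant terms lie in $Q$.
\end{lem}

\begin{thm}\label{thm:graphs}
For a class $\mathcal G$ of connected graphs, the following are equivalent.
\begin{enumerate}[(a)]
\item There is a $k$ such that every $G\in\mathcal G$ is $k$-narrow.
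\item There is a finite set $Q\subset\Q$ such that every $\Xi_G$, $G\in\mathcal G$, is described by a TDI system $Ax\le b$ with all entries of $A$ and $b$ in $Q$.
\item There is a finite set $Q\subset\R$ such that every $\Xi_G$, $G\in\mathcal G$, is described by a system $Ax\le b$ with all entries of $A$ in $Q$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:narrow} and~\ref{lem:tdi} show that (a) implies (b), and (b) clearly implies (c).
If (a) fails, then by Lemmas~\ref{lem:structure} and~\ref{lem:obstacle}, for every $t$ some $G\in\mathcal G$ has a facet of ratio $2^t$. This contradicts (c).
\end{proof}

\begin{rem}
Clearing denominators in (b) gives integer systems with bounded entries whose duals have optimal solutions in $\frac1N\Z$ for all integral objectives, with $N$ depending only on $k$.
We do not claim that $N=1$ is possible.
\end{rem}

\section{Conclusion}

The TDI description for paths extends, with one more class of facets, to the spiders $S(a,b,1)$ and $S(a,2,2)$. No other tree has a description with coefficients $0,\pm1$.
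If a fixed finite set of rational entries is allowed, then TDI descriptions exist exactly for the classes of $k$-narrow graphs with $k$ fixed.
The transition is abrupt: the spider $S(3t,3t,1)$ needs only the coefficients $0,\pm1$, while $S(3t,3t,2)$ has a facet of ratio $2^t$.
We leave open which classes of narrow graphs have TDI descriptions with bounded integer entries.

\appendix

\section{Proofs for Section \ref{sec:rep}}\label{app:rep}

\paragraph{Proof of Lemma \ref{lem:weights}.}
Every decomposition of $G$ is a disjoint union of $F$-pieces: take for $F'$ its cut edges in $F$. So the condition is sufficient.

Conversely, let $f$ be valid.
The components of $G-F$ form a tree with edge set $F$, which we root arbitrarily.
For a component $X$, let $V_X$ be the union of $X$ and its descendants.
Let $m_X$ be the minimum of $\sum_{uv\in\binom{V_X}2}c_{uv}y_{uv}$ over the decompositions of $G[V_X]$.
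Choose $z$ such that $z(V)=c_0$ and $z(V_X)=-m_X$ for every $X$ other than the root.
This prescribes the sum of $z$ on each component, and it can be done in integers if the data are integers.
Since $f$ is valid, $z(V_X)\ge-m_X$ holds for the root too.

Let $\pi$ be an $F$-piece. Its node set is $H=V_X\setminus(V_{X_1}\cup\dots\cup V_{X_r})$ for some component $X$ and proper descendants $X_s$ with disjoint sets $V_{X_s}$.
Completing $\pi$ by optimal decompositions of the $G[V_{X_s}]$ gives $g(\pi)-z(H)+\sum_sm_{X_s}\ge m_X$.
Also $z(H)\ge-m_X+\sum_sm_{X_s}$. Hence $g(\pi)\ge0$. \qed

\paragraph{Slices.}
The \emph{slice} $h_i$ of a function $h$ is the $J\times L$ matrix $h(i,\cdot,\cdot)$.
Two matrices are \emph{equivalent} if their difference has the form $p_j+q_l$.
This holds iff they have the same \emph{mixed differences} $N(j,l)-N(j',l)-N(j,l')+N(j',l')$.
A function is pairwise iff all its slices are equivalent.
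Let $Z_i$ be the bipartite graph on $J\sqcup L$ whose edges are the zeros of $h_i$.
If $Z_i$ is connected, then a matrix that is equivalent to $0$ and vanishes on $Z_i$ is $0$.

\paragraph{Proof of Lemma \ref{lem:circ}.}
Let $h$ be circular. The slice $h_i$ vanishes on all rows with $\beta_j=\alpha_i$ and on all columns with $\gamma_l=\res{\alpha_i-1}$. So every $Z_i$ is connected.
As $h\neq0$, its slices are not equivalent to $0$.

Let $h'$ be pairwise and vanish on the zeros of $h$, and let $N$ be one of its slices.
Two rows with the same value of $\beta$ both vanish in some slice of $h'$, so they differ by a constant in $N$. The same holds for columns.
Thus $N$ is equivalent to $(N'(\beta_j,\gamma_l))_{j,l}$ for some $\Z_m\times\Z_m$ matrix $N'$.
Let $D(r,s)$ be the mixed difference of $N'$ on rows $r,r+1$ and columns $s,s+1$, with indices modulo $m$.
If $s\notin\{r-1,r\}$, then the four corresponding entries vanish in a slice with $\alpha_i=r$, so $D(r,s)=0$.
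All row and column sums of $D$ are zero, whence $D(r,r)=-D(r,r-1)=D(r-1,r-1)$.
So $D(0,0)$ determines $N$ up to equivalence.
Therefore, for some $\lambda$, the slices of $h'-\lambda h$ are equivalent to $0$.
They vanish on the connected graphs $Z_i$, so $h'=\lambda h$. \qed

\paragraph{Proof of Lemma \ref{lem:small}.}
It suffices to show that every extreme pairwise function $h$ is a multiple of a cell function or a circular function.
Indeed, the support of a nonnegative integer-valued pairwise $g\ne0$ then contains the support of one of these $0/1$-valued functions. We subtract it from $g$ and use induction on the sum of the values.

Suppose first that some $Z_i$ is disconnected, and let $J'\sqcup L'$ be a component.
The function that equals $[j\in J']-[l\in L']$ in slice $i$ and $0$ elsewhere is pairwise, is nonzero and vanishes on the zeros of $h$.
So $h$ is supported on slice $i$, where it has the form $p_j+q_l\ge0$.
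After moving a constant from $p$ to $q$, we have $p,q\ge0$.
Then $h$ is a nonnegative combination of cell functions, and hence a multiple of one.

Now suppose that all $Z_i$ are connected, and fix a slice $h_0$. It is not equivalent to $0$.
Consider the \emph{cycle equations} for a matrix $N$, which state that the alternating sum of $N$ along every cycle of every $Z_i$ vanishes.
The matrix $h_0$ satisfies them.
If $N$ satisfies them, then for each $i$ some matrix equivalent to $N$ vanishes on $Z_i$. These matrices form a pairwise function that vanishes on the zeros of $h$.
Hence:
\begin{equation}\label{eq:line}
\text{modulo equivalence, the solutions of the cycle equations are the multiples of $h_0$.}
\end{equation}

\emph{Step 1. For some $\lambda>0$, $m\ge2$ and surjections $\beta,\gamma$ onto $\Z_m$, the slice $h_0$ is equivalent to $\lambda[\gamma_l<\beta_j]$.}

Let $L=\{0,1\}$. The class of $N$ is given by the vector $\delta_j=N(j,0)-N(j,1)$ modulo constants, and every cycle equation has the form $\delta_j=\delta_{j'}$.
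By \eqref{eq:line}, the vector $\delta$ of $h_0$ takes exactly two values.
Let $\beta_j=1$ where it takes the larger value and $\beta_j=0$ elsewhere, and let $\gamma_l=l$.

Let $J=L=\{0,1,2\}$. For a permutation $\sigma$, put $\omega_N(\sigma)=\sum_jN(j,\sigma(j))$.
Every matrix position lies in exactly one even and one odd permutation, and every even and every odd permutation share exactly one position.
So $\sum_\sigma\sgn(\sigma)\omega_N(\sigma)=0$, and the mixed differences of $N$ are the differences of $\omega_N$ between permutations of opposite sign.
Thus $N\mapsto\omega_N$ maps the classes of matrices injectively to the functions with signed sum zero, taken modulo constants. Both spaces have dimension four, so this is an isomorphism.

Let $\omega=\omega_{h_0}$. The equation of a $4$-cycle equates the weights of two permutations of opposite sign.
The equation of a $6$-cycle in $Z_i$ equates the weights of two permutations that lie in $Z_i$, and these minimize $\omega$ because $h_i\ge0$.
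Regard all these equations as edges of a graph on the six permutations. Let $\Gamma_1,\dots,\Gamma_r$ be its components and let $d_s=\sum_{\sigma\in\Gamma_s}\sgn(\sigma)$.
By \eqref{eq:line}, the vectors in $\R^r$ orthogonal to $d$ form a space of dimension two.
So $r\le3$, and $d\ne0$ if $r=3$. In particular, $\omega$ takes two or three values.

If $\omega$ takes two values, then the signs sum to zero on both level sets.
So one level set consists of an even and an odd permutation. Let $(j_0,l_0)$ be their common position.
Then $h_0$ is equivalent to a positive multiple of $\pm[j=j_0][l=l_0]$, and $-[j=j_0][l=l_0]$ is equivalent to $[j=j_0][l\ne l_0]$.
In both cases, the claim holds with $m=2$.

If $\omega$ takes three values $\omega_1<\omega_2<\omega_3$, then its level sets are the components $\Gamma_1,\Gamma_2,\Gamma_3$.
The vector $d\ne0$ is orthogonal to $(1,1,1)$ and to $(\omega_1,\omega_2,\omega_3)$, so it is proportional to $(\omega_3-\omega_2,\ \omega_1-\omega_3,\ \omega_2-\omega_1)$.
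Hence $|d_2|=|d_1|+|d_3|\ge2$.
The component $\Gamma_2$ does not minimize $\omega$, so its edges join permutations of opposite sign.
It therefore consists of three permutations of one sign and one of the other.
Thus $\Gamma_1=\{\sigma\}$ and $\Gamma_3=\{\sigma'\}$ with equal signs, and $\omega_3-\omega_2=\omega_2-\omega_1$.
Since $\sigma^{-1}\sigma'$ is a $3$-cycle, there are bijections $\beta,\gamma$ onto $\Z_3$ with $\gamma_{\sigma(j)}=\beta_j$ and $\gamma_{\sigma'(j)}=\res{\beta_j-1}$ for all $j$.
The matrix $[\gamma_l<\beta_j]$ gives weight $0$ to $\sigma$, weight $2$ to $\sigma'$ and weight $1$ to the other four permutations. So the claim holds with $m=3$.

\emph{Step 2. For each $i$, there is a $t\in\Z_m$ such that $H^t(j,l)=[\res{\gamma_l-t}<\res{\beta_j-t}]$ vanishes on $Z_i$.}

We use the argument of the classical cycle lemma.
To each edge $(j,l)$ of $Z_i$, assign the walk $\beta_j,\beta_j+1,\dots,\gamma_l$ in $\Z_m$ of length $\res{\gamma_l-\beta_j}$.
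It uses the step from $t-1$ to $t$ iff $H^t(j,l)=1$.
Let $n_t$ be the number of walks that use this step. Choose $t$ with $n_t$ minimal and order $\Z_m$ by $t\prec t+1\prec\dots\prec t-1$.
For $t'\ne t$, the number of starts minus the number of ends in the initial segment $\{t,\dots,t'-1\}$ is $n_{t'}-n_t\ge0$.
Now sort the row indices of the edges by $\beta$ and their column indices by $\gamma$, with multiplicities, and pair them in this order.
This gives a multiset $Z'$ of positions with $\beta_j\preceq\gamma_l$, so $H^t$ vanishes on $Z'$.
The sets $Z'$ and $Z_i$ use each row and each column equally often, and $h_i$ is equivalent to $\lambda H^t$ by Step~1 and \eqref{eq:circ}. Therefore
\[
0\le\sum_{Z'}h_i-\sum_{Z_i}h_i=\lambda\Bigl(\sum_{Z'}H^t-\sum_{Z_i}H^t\Bigr)=-\lambda n_t,
\]
which gives $n_t=0$.

\emph{Step 3.} Let $\alpha_i$ be the value $t$ from Step~2, and let $h'$ be the function \eqref{eq:circ} for $\alpha,\beta,\gamma$.
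It is nonzero and vanishes on the zeros of $h$, so $h$ is a multiple of $h'$.
If $\alpha$ is surjective, then $h'$ is circular.
If $\alpha$ misses a value $t$, choose $j,l$ with $\beta_j=t$ and $\gamma_l=\res{t-1}$.
Then $h'(i,j,l)=1$ for all $i$. So the cell function of $(j,l)$ vanishes on the zeros of $h$, and $h$ is a multiple of it. \qed

\paragraph{Proof of Lemma \ref{lem:doubling}.}
Consider the list of $3t+1$ points in $\R^2\times\{0\}$ that starts with the origin and continues, for $s=0,\dots,t-1$, with
\[
(2^s,0,0),\qquad(2^s,2^s,0),\qquad(2^{s+1},2^s,0).
\]
Call two points \emph{linked} if their difference has two equal coordinates, that is, if it is horizontal, vertical or diagonal.
The second point is linked horizontally to the origin.
Every later point is linked to two earlier points in two different directions:
\begin{itemize}
\item $(2^s,2^s,0)$ to the origin and to $(2^s,0,0)$;
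\item $(2^{s+1},2^s,0)$ to $(2^s,2^s,0)$ and to $(2^s,0,0)$;
\item $(2^s,0,0)$, for $s\ge1$, to the origin and to $(2^s,2^{s-1},0)$.
\end{itemize}
Hence, every placement of the points in $\R^2\times\{0\}$ that keeps the direction of each link arises from this one by multiplication with a scalar and a translation.

Name the points $p_0,\dots,p_{3t}$ such that $p_0=(1,0,0)$, $p_1=0$ and $p_2=(2^t,2^{t-1},0)$. Index the coordinates by $l\in\{0,1,2\}$ and put
\[
h(i,j,l)=(p_i-p_j)_l-\min_{l'}\,(p_i-p_j)_{l'}.
\]
This function is pairwise and nonnegative, with $h(0,1,\cdot)=p_0$ and $h(2,1,\cdot)=p_2$.
Moreover, $-\Delta_sh$ is the largest minus the smallest coordinate of $p_s-p_{s-1}$, which gives the stated values.

Let $h'$ be pairwise and vanish on the zeros of $h$.
Write $h'(i,j,l)=r_{ij}+(p'_i-q'_j)_l$ with $p'_i,q'_j\in\R^2\times\{0\}$.
From $h(i,i,\cdot)=0$ we get $q'=p'$.
Suppose that $p_i-p_j$ has equal coordinates $l\ne l'$. They are minimal in $p_i-p_j$ or in $p_j-p_i$.
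So $h$ vanishes at both $(i,j,l)$ and $(i,j,l')$, or at both $(j,i,l)$ and $(j,i,l')$. In either case, the coordinates $l,l'$ of $p'_i-p'_j$ are equal.
Thus $p'$ keeps all links, and $p'_i-p'_j=\lambda(p_i-p_j)$ for one $\lambda$ and all $i,j$.
Now $h'-\lambda h$ does not depend on $l$, and for every $(i,j)$ it vanishes at some $l$. So $h'=\lambda h$. \qed

\section{Proofs for Section \ref{sec:poly}}\label{app:poly}

\paragraph{Proof of Lemma \ref{lem:circfacet}.}
Let $h$ be the circular function of the state.
We have $y_{ou_r}=[i\ge r]$ and $y_{u_rv_s}=[i\ge r][j\ge s]$, and likewise for the other legs.
So the coefficient of $y_{ou_r}$ in $h$ is $h(r,0,0)-h(r-1,0,0)\in\{0,\pm1\}$, and the coefficient of $y_{u_rv_s}$, for $r,s\geq1$, is a mixed difference of $[\beta_j<\alpha_i]$.
The value $\pm2$ would require $\beta_j<\alpha_i\le\beta_{j'}<\alpha_{i'}\le\beta_j$, which is impossible.
The other legs are treated in the same way, and no further variables occur.

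Suppose that $h=f+f'$ with $f,f'$ valid. Write $f$ as in \eqref{eq:subtrees} with real $g\ge0$.
Let $S$ be a subtree that avoids $o$.
Since $h$ vanishes whenever $\alpha_i=\beta_j$, it has a zero whose coordinate for the leg of $S$ is $0$.
Some decomposition has this state and has $S$ as a cluster, so $g(S)=0$.
Thus $f$ is a pairwise function of the state with $0\le f\le h$. By Lemma~\ref{lem:circ}, it is a multiple of $h$. \qed

\medskip
In the next two proofs, we use that each of the following conditions defines a face: a given node is a cluster by itself; a given node set lies in one cluster.

\paragraph{Proof of Lemma \ref{lem:four}.}
The tree contains a subtree that consists of a path from $o$ to $o'$, possibly of length $0$, two further edges at $o$ and two further edges at $o'$.
Make all other nodes singletons. By Lemma~\ref{lem:lift}, it suffices to treat this subtree.
Let $a_1,a_2$ and $b_1,b_2$ be the variables $y_e$ of the further edges at $o$ and $o'$, and let $s=a_1+a_2+b_1+b_2$. Put
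\[
f=a_1a_2+b_1b_2+y_{oo'}\bigl(3-2s+(a_1+a_2)(b_1+b_2)\bigr).
\]
On decompositions, each nonconstant monomial is a single variable $y_{uv}$. So $f$ is affine, and it has coefficients $1$ and $-2$.
For $y_{oo'}=1$ we get $f=(s-2)(s-3)/2$, a clique inequality of Padberg \cite{Pad}, with values $0$, $1$ and $3$. Hence $f$ is valid.

Let $f'$ be affine and vanish on the zeros of $f$.
For $y_{oo'}=1$, it is a polynomial of degree at most two in four binary variables, so it is determined by its values for $s\ge2$.
After subtracting a multiple of $f$, we may therefore assume that $f'$ vanishes for $y_{oo'}=1$.
Then the six variables for pairs of leaves have coefficient $0$ in $f'$.
So, for each fixed nonempty set of cut edges on the path, $f'$ is affine in $a_1,a_2,b_1,b_2$. It vanishes for $s\le1$, and hence $f'=0$. \qed

\paragraph{Proof of Lemma \ref{lem:obstacle}.}
Let $k=3t$. In each case, we find nodes $u_s,v_s$ and a face whose vertices $\Pi(i,j,l)$ are indexed by $\{0,\dots,k\}^2\times\{0,1,2\}$, such that:
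\begin{enumerate}[(i)]
\item the affine functions on the face are exactly the pairwise functions;
\item changing $i$ from $s-1$ to $s$ changes only variables that involve $u_s$, and changing $j$ from $s-1$ to $s$ changes only variables that involve $v_s$;
\item $|\Delta_sy_{u_sv_s}|$ is nonzero and independent of $s$.
\end{enumerate}
By (i) and Lemma~\ref{lem:lift}, the function $h$ of Lemma~\ref{lem:doubling} is the restriction of an extreme valid function $c_0+\sum c_{uv}y_{uv}$.
By (ii), $\Delta_sh=c_{u_sv_s}\Delta_sy_{u_sv_s}$.
By (iii), $|c_{u_2v_2}|=2^t|c_{u_1v_1}|\ne0$, as required.
In all cases, we start by making the nodes outside the obstacle singletons.

\emph{(O1) and (O2).}
Name the $2k+2$ nodes $u_1,\dots,u_k,v_1,\dots,v_k,w_1,w_2$. Require that $O$ lies in one cluster, and fix $o\in O$.
For (O2), impose $y_{oo'}=0$ and then equality in $y_{ou}+y_{o'u}\le1$ for every named node $u$.
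The vertices of this face correspond to all binary values of the variables $a_u=y_{ou}$.
For named nodes, $y_{uv}=a_ua_v$ in (O1) and $y_{uv}=2a_ua_v-a_u-a_v+1$ in (O2).
So the affine functions are the polynomials of degree at most two in $a$.
Now impose $a_{u_{s+1}}(1-a_{u_s})=0$ for all $s$, and likewise for the nodes $v_s$ and $w_s$.
On the resulting face, $a_{u_s}=[i\ge s]$, $a_{v_s}=[j\ge s]$ and $a_{w_s}=[l\ge s]$. This gives (i)--(iii).

\emph{(O3).}
Choose three disjoint groups of consecutive edges of the cycle, $e_0,\dots,e_k$ and $e'_0,\dots,e'_k$ and $e''_0,e''_1,e''_2$. Require that no other edge of the cycle is cut.
For two edges $u'u$ and $vv'$, with the nodes in this cyclic order, consider
\begin{equation}\label{eq:arc}
y_{uv}-y_{u'v}-y_{uv'}+y_{u'v'}.
\end{equation}
This function vanishes unless both edges are cut. If both are cut, it counts how many of the two arcs between them are clusters. In particular, it is nonnegative.
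Setting it to zero for all pairs within a group means that at most one edge of each group is cut.
On this face, at most three edges of the cycle are cut, and we impose equality.
The remaining vertices $\Pi(i,j,l)$ cut the cycle exactly at $e_i,e'_j,e''_l$.

For nodes of the cycle, $y_{uv}$ is the number of arcs from $u$ to $v$ without a cut edge.
An arc with edges from all three groups contains a whole group, and hence a cut edge. So $y_{uv}$ is pairwise.
For edges from different groups, \eqref{eq:arc} gives all cell functions. This proves (i).
Let $u_s$ be the common node of $e_{s-1},e_s$ and let $v_s$ be that of $e'_{s-1},e'_s$. Then (ii) holds.
Finally, $y_{u_sv_s}$ is the product of $[i\ge s]$ or $[i<s]$ with $[j\ge s]$ or $[j<s]$, which gives (iii).

\emph{(O4).}
We first restrict the decompositions of $M$ to a face with exactly three vertices, in which the clusters $S_0,S_1,S_2$ of $o$ are distinct and contain $o'$.
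Let $P$ be a shortest path from $o$ to $o'$ in $M$.

Suppose that at least two nodes of $M$ lie outside $P$.
Choose among them $p$ with a neighbor in $P$, and $q\neq p$ with a neighbor in $P\cup\{p\}$.
Make the others singletons, and require that $P$ lies in one cluster.
If $P,p,q$ are pairwise adjacent, impose equality in $y_{op}+y_{oq}-y_{pq}\le1$. This leaves the clusters $P\cup\{p\}$, $P\cup\{q\}$ and $P\cup\{p,q\}$.
Otherwise, contracting $P$ leaves a path with two edges, whose polytope is a tetrahedron. We take a triangular face of it with the clusters $P$, $P\cup\{p\}$ and $P\cup\{p,q\}$.

Suppose that only one node $p$ lies outside $P$.
As $M$ is not thin, $p$ has two non-consecutive neighbors on $P$. As $P$ is shortest, there is exactly one node $q$ between them.
Require that $P-q$ lies in one cluster. This cluster contains $p$ or $q$ or both, which gives three vertices.

Now put $u_0=o$ and $v_0=o'$. Impose equality in $y_{u_{s-1}u_{s+1}}\le y_{u_su_{s+1}}$ for $1\le s<k$, and likewise on the other pendant path.
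In the remaining vertices $\Pi(i,j,l)$, the cluster of $o$ is $S_l\cup\{u_1,\dots,u_i,v_1,\dots,v_j\}$, and the other nodes of the pendant paths are singletons.
Every variable depends on at most two of $i,j,l$. For $r,s\ge0$ and nodes $w$ of $M$,
\[
y_{u_rv_s}=[i\ge r][j\ge s],\qquad y_{u_rw}=[i\ge r][w\in S_l],\qquad y_{v_sw}=[j\ge s][w\in S_l].
\]
Three distinct $0/1$ vectors are affinely independent, and $o$ lies in every $S_l$. So the functions $l\mapsto[w\in S_l]$ span $\R^3$. This gives (i)--(iii). \qed

\paragraph{Proof of Lemma \ref{lem:structure}.}
Let $m=(2k+2)^2$ and $k'=m^4(2k+5)$.
Suppose that a spanning tree of $G$ has at least $m$ leaves, and let $O$ be the set of its inner nodes.
If one leaf is adjacent in $G$ to $2k+2$ other leaves, then we have (O2).
Otherwise, a greedy choice gives $2k+2$ pairwise non-adjacent leaves, and we have (O1).
So every spanning tree has fewer than $m$ leaves.

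It is known that such graphs have few nodes of degree at least three (cf.~\cite{KW}), and a crude bound suffices.
Every forest in $G$ extends to a spanning tree.
Hence all degrees are less than $m$, and there are no $m$ nodes of degree at least three at pairwise distance at least three.
A ball of radius two has at most $m^2$ nodes, so fewer than $m^3$ nodes have degree at least three.
If there is none, then $G$ is a path or a cycle with fewer than $2k+5$ nodes, and we are done.

Otherwise, the edges of $G$ split into fewer than $m^4$ \emph{segments}. These are the paths, possibly closed, whose inner nodes have degree two and whose ends do not.
Call a segment \emph{long} if it has at least $2k+5$ edges.
A connected subgraph without edges of long segments has at most $k'$ nodes.
Every edge of a long segment is a bridge: otherwise a shortest cycle through it is induced and contains the segment, which gives (O3).
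So $G$ is $k'$-narrow if it has at most one long segment.

Consider two long segments. Deleting their edges and inner nodes leaves three components. The middle component $M$ contains an end $o$ of one segment and an end $o'$ of the other.
As there is no obstacle (O4), $M$ is thin.
Since $o$ and $o'$ do not have degree two in $G$, the further node of $M$ exists and is adjacent to both.
So $M$ is an edge with $o=o'$, or a triangle.
Among any three long segments, one lies in the middle component of the other two, which is now impossible.
Thus there are exactly two, and $G$ is $k'$-narrow. \qed

\medskip
The proof of Lemma~\ref{lem:narrow} rests on the following statement.
Let $C_0\subseteq\R^d$ and $C_s\subseteq\R^d\times\R\times\R^{d_s}$, $s=1,2$, be rational polyhedral cones.
Given finite disjoint index sets $N_1,N_2$, a \emph{configuration} is a vector $(w,(t_n,\xi_n)_{n\in N_1\cup N_2})$ with $w\in C_0$ and $(w,t_n,\xi_n)\in C_s$ for all $n\in N_s$.

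\begin{lem}\label{lem:blocks}
There is a finite set $Q_0\subset\Q$, depending only on the three cones, with the following property.
Every integral configuration $(w,(t_n,\xi_n)_n)$ is a sum of configurations $(\tilde w,(\tilde t_n,\tilde\xi_n)_n)$ that have all entries in $Q_0$ and satisfy $\tilde t_n\le\tilde t_{n'}$ whenever $t_n\le t_{n'}$.
\end{lem}

\begin{proof}
For $q=(w,t)$, write the fiber of $C_s$ over $q$ as $C_s(q)=\{\xi\mid P_s\xi\ge R_sq\}$.
By expressing each coordinate of $\xi$ as a difference of two nonnegative ones, we may assume that $P_s$ has full column rank.
Below, ``fixed'' means depending only on the cones.

\emph{Additivity of fibers.}
Let $\Lambda$ be the following finite set of linear forms in $q$: the form $t$, the forms that define $C_0$, and all coordinates of $P_s\bar P^{-1}\bar Rq-R_sq$. Here $\bar P$ is any nonsingular matrix of rows of $P_s$, and $\bar R$ consists of the same rows of $R_s$.
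Call vectors \emph{compatible} if no form in $\Lambda$ is positive on one of them and negative on another.
Let $q=\sum_\tau q_\tau$ be a nonempty sum of compatible vectors. Then a form in $\Lambda$ that is nonnegative at $q$ is nonnegative at every $q_\tau$.
So if $\bar P^{-1}\bar Rq$ is a vertex of $C_s(q)$, then $\bar P^{-1}\bar Rq_\tau\in C_s(q_\tau)$ for all $\tau$.
All nonempty fibers have the recession cone $C_s(0)$. Therefore
\begin{equation}\label{eq:additive}
C_s(q)=\sum_\tau C_s(q_\tau)\qquad\text{if }C_s(q)\ne\emptyset.
\end{equation}

\emph{Splitting $w$.}
Each form in $\Lambda$ either depends on $w$ only or is a multiple of $t-\ell(w)$ for a linear form $\ell$. Let $\ell_1,\dots,\ell_M$ be the forms $\ell$ that occur, and let $D$ be a common denominator of their coefficients.
The forms of the first kind and the differences $\ell_r-\ell_{r'}$ divide $\R^d$ into finitely many closed rational cones on which none of them changes sign.
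By Gordan's lemma, the integer points of each such cone form a finitely generated monoid.
So $w=\sum_\tau w_\tau$, where the $w_\tau$ come from a fixed finite set of integer vectors that contains $0$, and all lie in one of these cones. In particular, $w_\tau\in C_0$.
Renumber the forms such that $\ell_1\le\dots\le\ell_M$ on this cone.

\emph{Splitting $t$ monotonically.}
Give each summand $\tau$ the \emph{height} $\ell_1(w_\tau)$.
Raise the heights one at a time, in steps of $1/D$, to $\ell_2(w_\tau)$. When all have arrived, continue to $\ell_3(w_\tau)$, and so on up to $\ell_M(w_\tau)$.
Add finitely many summands with $w_\tau=0$ that have height $0$ during this process.
Some of them rise from $-1/D$ to $0$, one at a time, before the process. The others rise from $0$ to $1/D$, one at a time, after it.
With enough of these, the total height passes through every $t_n$.
Let $\theta_\tau(t)$ be the height of $\tau$ when the total height is $t$, and put $q_\tau(t)=(w_\tau,\theta_\tau(t))$.

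Each $\theta_\tau$ is nondecreasing, $\sum_\tau q_\tau(t)=(w,t)$, and all $q_\tau(t)$ lie in a fixed finite set $\Gamma$ of rational vectors.
For each $t$, there is an $r\in\{0,\dots,M\}$ such that $\ell_r(w_\tau)\le\theta_\tau(t)\le\ell_{r+1}(w_\tau)$ for all $\tau$, where $\ell_0=-\infty$ and $\ell_{M+1}=\infty$.
So the vectors $q_\tau(t)$ are compatible.

\emph{Splitting $\xi$.}
Fix $n\in N_s$. For $q\in\Gamma$, let $\nu_q$ be the number of $\tau$ with $q_\tau(t_n)=q$.
Let $v$ range over the vertices of $C_s(q)$, and let $\rho$ range over fixed rational generators of $C_s(0)$.
By \eqref{eq:additive}, the system
\[
\sum_v\lambda_{q,v}=\nu_q\quad(q\in\Gamma),\qquad
\sum_{q,v}\lambda_{q,v}\,v+\sum_\rho\eta_\rho\,\rho=\xi_n,\qquad\lambda,\eta\ge0
\]
is feasible.
It has a fixed rational matrix and an integral right-hand side. So a basic solution has entries in $\frac1{D'}\Z$ for a fixed integer $D'$, which we take to be the same for $s=1,2$.
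Replace each $\tau$ by $D'$ copies.
Among the $D'\nu_q$ copies with $q_\tau(t_n)=q$, assign the vertex $v$ to exactly $D'\lambda_{q,v}$.

Do this for every $n$. A copy of $\tau$ with assigned vertices $v_n$ gives the configuration $\frac1{D'}(w_\tau,(\theta_\tau(t_n),v_n)_n)$, which satisfies the order condition.
The remainder is a sum of configurations whose only nonzero part is one vector $\tilde\xi_n=\rho/D'$.
All entries lie in a fixed finite set.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:narrow}.}
\emph{Reduction.}
Suppose that the claim holds for $G$ with a set $Q$, and let $e\in E$.
The polytope $\Xi_{G/e}$ is the face $x_e=0$ of $\Xi_G$.
An integral valid function for $G/e$ extends to one for $G$: use one end of $e$ in place of the merged node, and add a large integer multiple of $x_e$.
Decomposing this extension and restricting the summands proves the claim for $G/e$ with the set $Q\cup(Q+Q)$.

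Every $k$-narrow graph arises by at most eight contractions from a graph of the following form, so we may assume that $G$ has this form.
There are connected graphs $G_1,G_2$ with at most $k$ nodes each, a triangle $o,o',p$, and paths on the node sets $A=\{u_1,\dots,u_a\}$ and $B=\{v_1,\dots,v_b\}$ with $a,b\ge2$. These parts are disjoint.
They are joined by the edges $ou_1$ and $o'v_1$, one edge from $u_a$ to $G_1$, and one edge from $v_b$ to $G_2$.
There are finitely many choices for $G_1,G_2$ and the two attachment nodes, so we fix them. Only $a$ and $b$ vary.

\emph{Coordinates.}
Let $A_i=\{u_1,\dots,u_i\}$ for $1\le i<a$ and $B_j=\{v_1,\dots,v_j\}$ for $1\le j<b$.
The \emph{atoms} are $A$, $B$ and the single nodes outside $A\cup B$.
For disjoint node sets, put $c(X,Y)=\sum_{u\in X,v\in Y}c_{uv}$, so that $g(X\cup Y)=g(X)+g(Y)+c(X,Y)$.
We replace the parameters $(z,c)$ of \eqref{eq:g} by:
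\begin{itemize}
\item the vector $w$ of all $g(X)$ and $c(X,Y)$ for distinct atoms $X,Y$;
\item for each $i$, the vector $\xi_i$ that consists of $g(A_i)$, $g(A\setminus A_i)$, the $c(A\setminus A_i,X)$ for the atoms $X$ in $G_1$, and the $c(A_i,X)$ for the other atoms $X\ne A$;
\item for each $j$, the vector $\xi'_j$ defined symmetrically for $B$ and $G_2$;
\item the numbers $c(A_i,B_j)$;
\item the numbers $g(S)$ for the \emph{inner intervals} $S$, that is, the subpaths of $A$ or $B$ that contain neither end of that path.
\end{itemize}
This is an invertible linear change of coordinates.
Indeed, the values of $g$ on all subpaths of $A$ correspond bijectively to the parameters inside $A$, by taking second differences, and likewise for $B$. The other new coordinates are old parameters or their partial sums along $A$, along $B$, or along both.
In particular, every $c_{uv}$ is a signed sum of at most four new coordinates.
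The constant term of $f$ as a function of $x$ is $g(V)$, which is a fixed linear form in $w$.

\emph{Constraints.}
Let $F$ be the set of edges inside $A$ and inside $B$.
Given an integral valid $f$, choose an integral $z$ as in Lemma~\ref{lem:weights}.
We sort the conditions $g(\pi)\ge0$ by the node set of the $F$-piece $\pi$. The linear forms below do not depend on $i,j,a,b$.
\begin{enumerate}[(1)]
\item An inner interval $S$ gives $g(S)\ge0$.
\item The set $V$ gives finitely many inequalities in $w$.
\item The set $V(G_1)\cup(A\setminus A_i)$ and its complement give finitely many inequalities in $(w,\xi_i)$. Symmetrically, we get inequalities in $(w,\xi'_j)$.
\item The remaining pieces have a node set $A_i\cup\{o,o',p\}\cup B_j$.
\end{enumerate}
The pieces in (4) come in finitely many patterns $\kappa$, because $A_i$ and $B_j$ each lie in one cluster.
If they lie in different clusters, then the condition has the form $\varphi_\kappa(\xi_i)+\psi_\kappa(w,\xi'_j)\ge0$.
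Append the integer $m_\kappa=\min_i\varphi_\kappa(\xi_i)$ to $w$ as an auxiliary coordinate, and replace these conditions by $\varphi_\kappa(\xi_i)\ge m_\kappa$ and $\psi_\kappa(w,\xi'_j)\ge-m_\kappa$.

If $A_i$ and $B_j$ lie in the same cluster, then this cluster contains $o$ and $o'$. So there are exactly two such patterns, according to whether $p$ is a singleton.
Let $d_{ij}$ be the value of $g$ when $p$ is a singleton.
It differs from $c(A_i,B_j)$ by a fixed linear form in $(w,\xi_i,\xi'_j)$, and we use it as a coordinate in place of $c(A_i,B_j)$.
The other pattern has the value $d_{ij}+t_i-t'_j$, where
\[
t_i=c(\{p\},A_i\cup\{o,o'\}),\qquad t'_j=-c(\{p\},B_j).
\]
Including these two equations, all conditions together take the form
\begin{gather}
w\in C_0,\qquad(w,t_i,\xi_i)\in C_1,\qquad(w,t'_j,\xi'_j)\in C_2,\label{eq:config}\\
d_{ij}\ge\max\{0,\,t'_j-t_i\},\qquad g(S)\ge0,\label{eq:rest}
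\end{gather}
for all $i$, $j$ and inner intervals $S$, with fixed rational polyhedral cones $C_0,C_1,C_2$.
The function $f$ gives an integral solution.
Conversely, by Lemma~\ref{lem:weights}, every solution gives a valid function, which depends linearly on the solution.

\emph{Decomposition.}
Apply Lemma~\ref{lem:blocks} to \eqref{eq:config}.
Complete each summand to a solution of \eqref{eq:rest} by putting $\tilde d_{ij}=\max\{0,\tilde t'_j-\tilde t_i\}$ and $\tilde g(S)=0$.
By the order condition, for given $i,j$ the numbers $\tilde t'_j-\tilde t_i$ are all nonnegative or all nonpositive.
Hence the $\tilde d_{ij}$ sum to $\max\{0,t'_j-t_i\}$.
The remainder is a nonnegative integer vector in the coordinates $d_{ij}$ and $g(S)$ only. It is a sum of unit vectors, each of which solves \eqref{eq:config} and \eqref{eq:rest}.

Thus $f$ is a sum of valid functions whose new coordinates lie in a fixed finite set.
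By the form of the change of coordinates, their coefficients and constant terms lie in a fixed finite set as well. \qed

\end{document}
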